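# How Many Groups Should a Client Join? The Round Complexity of Nonconvex Federated Learning with Overlapping Cyclic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In cyclic federated learning, groups of clients take turns communicating with the server. We determine how the number of rounds depends on the number $r$ of groups that a client may join. There are $M$ clients with $L$-smooth, possibly nonconvex objectives and exact gradients. The dimension is unrestricted, and groups have size at most $b\le\sqrt M$. Let $N=L\Delta/\epsilon^2$, where $\Delta$ bounds the initial optimality gap, and let $M,N$ exceed an absolute constant. If the groups are formed once and then repeated, the best randomized grouping and algorithm find an $\epsilon$-stationary point in

$$\frac1b\left(M+\sqrt M\,N+\min\left\{MN,\ \frac{N^2}{r}\Big(\frac MN\Big)^{2^{-r}}\right\}\right)$$

rounds, up to logarithmic factors in $M$. If the groups may be formed anew in every cycle, the answer is $(M+M^{2^r/(2^{r+1}-1)}N)/b$, up to a factor $O(r)$. The lower bounds persist when a prescribed half of the clients may join every group. Thus overlap can save polynomially many rounds, but a small set of well-connected clients cannot supply this saving in the worst case.

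## Chapter 1: Introduction

Federated learning trains one model on data that remain with many clients [2]. The server can hear only a few clients at once, so clients are often arranged in groups that are activated cyclically [3, 4].

Agrawal's thesis [1] lets these groups overlap, because some devices can transmit several times per cycle. It asks two questions.

- **(Q1)** Should a client divide its data among its groups?
- **(Q2)** How many groups should it join?

The thesis studies them through experiments and an upper bound for FedAvg. We ask what the best algorithm and the best grouping can achieve.

### 1.1 Motivation

Picture a network of sensors whose transmission slots are assigned by lottery on the first day. Each group is then a fair sample of the network, and the server can take a useful step without waiting for everyone.

Once the server takes that step, however, the model depends on who was in the group. At the new model, the group need not be a fair sample. A sensor with a second slot still has some unspent randomness. Our results measure what each additional slot is worth.

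### 1.2 Contribution

All results concern worst-case rounds in the smooth nonconvex setting of the abstract. No similarity between clients is assumed.

- **Fixed groups (Theorem 1).** We answer (Q2) for every $r$, up to logarithmic factors. For constant $r$ and $N\le M/\log^2M$, the bounds match up to constants. Each extra membership halves the exponent of $M/N$.
- **Regrouping (Theorem 2).** For $r=1,2,3,\dots$, the exponent of $M$ that multiplies $N$ is $2/3,\,4/7,\,8/15,\dots$. When $N\ge\sqrt M$, about $\log_2\log_2M$ memberships are necessary and sufficient to match unrestricted sampling.
- **Common clients and data splitting (Section 4.2).** The benefit disappears, up to a logarithm, if a prescribed half of the clients is limited to one group. It also disappears if each membership uses a separate, equal shard of the client's data. This answers (Q1) for round complexity.

## Chapter 2: Related Work

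Cho et al. [3] analyze FedAvg with disjoint cyclic groups, and Crawshaw and Liu [5] treat periodic participation with control variates. Eichner et al. [4] prove lower bounds for a block order that the algorithm does not choose. The thesis [1] adds overlap, under the Polyak–Łojasiewicz (PL) condition and bounded heterogeneity. In our problem the algorithm chooses the groups, and their random assignment is independent of the objectives.

With unrestricted sampling, SPIDER [7] uses $O(M+\sqrt MN)$ gradients. Peng, Tang and Jia [8] prove a matching lower bound for individually smooth components. For shuffled variance reduction, the nonconvex guarantees in [9, 10] are $O(MN)$, and a recent account [11, Section 3.6] records no lower bound specific to shuffled variance reduction. Shuffling is the case $r=1$ of our model. We know of no earlier matching bounds that describe the dependence on $r$.

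Several ingredients are borrowed.

- Our algorithm uses the recursive estimator of [6] and the normalized steps of [7].
- Hidden chains and random rotations come from [12, 13]. Spreading a weak signal over many components also appears in [8].
- That reuse can expose a random sample is a central idea of adaptive data analysis [14].
- Our adversary uses exponential weights [15].
- The squaring recursion behind $2^{-r}$ resembles the layered induction of [16].

## Chapter 3: Proposed Methodology

### 3.1 Problem Formulation

Client $m\in[M]$ holds $F_m:\mathbb R^d\to\mathbb R$, and $F=\frac1M\sum_mF_m$. The goal is to output $\mathbf w$ with $\|\nabla F(\mathbf w)\|\le\epsilon$, with probability at least $2/3$.

Each round activates one group of at most $b$ clients. An active client receives a message, queries values and gradients of its own objective at adaptively chosen points, and replies. The number of queries per activation may have any finite bound independent of $d$. Memory, message length and randomization are unrestricted.

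A *cycle* is a list of nonempty groups $\sigma(1),\dots,\sigma(K)$ in which every client occurs at least once and at most $r$ times. The length $K$ is free. We consider two kinds of schedule.

- **Fixed groups:** one cycle is repeated forever.
- **Regrouping:** every cycle may be different.

The algorithm chooses each group when it is first used, with access to its random bits and all earlier answers.

Throughout, $c,C,C_1,\dots$ are positive absolute constants, and $c,C$ may change between occurrences.

### 3.2 Forming the Groups

We draw the samples in advance and then build groups that contain them. A client that has already been sampled is sampled again at a much lower rate. This causes little variance because such clients are rare.

**Algorithm 1.** The parameters are an epoch length $h\le\sqrt M$, a cap $\ell\ge1$, and a multiple $n$ of $h$. Put

$$E=\lceil500N/h\rceil,\qquad \eta=\frac{\epsilon}{50L},\qquad \rho=\frac{4nh}{M},\qquad q_p=\frac{2h}{M}\rho^{2^p-1}.$$

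*Building a section.*

1. Give each client a counter, initially zero.
2. Draw samples $S_{i,k}$, for $1\le i\le n/h$ and $1\le k<h$, in lexicographic order. A client with counter $p<\ell$ enters the current sample independently with probability $q_p$. If it enters, its counter increases by one. A client with counter $\ell$ is retired.
3. For $k<h$, *stretch* $k$ is $\bigcup_iS_{i,k}$. Stretch $h$ contains the clients never sampled. Cut each stretch into as few groups of size at most $b$ as possible, and list the stretches in order.

*Schedule.* For fixed groups, the cycle consists of $u$ independent sections, and $n=h\lceil2E/u\rceil$. Each client then joins at most $u\ell$ groups. For regrouping, each cycle is a new section, $n=h$ and $\ell=r$.

*Training.* Start at $\mathbf w_0=0$. A *step* is $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t/\|\mathbf g_t\|$, with no move if $\mathbf g_t=0$. Each of the $E$ epochs uses the next two sections of the schedule.

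1. During the first section, collect $\mathbf g_t=\nabla F(\mathbf w_t)$ and take a step.
2. Suppose the second section is serving in this role for the $i$-th time. During each stretch $k<h$, compute
$$\mathbf g_t=\mathbf g_{t-1}+\frac1M\sum_{m\in S_{i,k}}\frac{\nabla F_m(\mathbf w_t)-\nabla F_m(\mathbf w_{t-1})}{q_{p(m)}}$$
and take a step. Here $p(m)$ is the counter of $m$ just before that sample was drawn.

Output a uniformly random point among $\mathbf w_0,\dots,\mathbf w_{Eh-1}$.

## Chapter 4: Theoretical Analysis of Partial Participation Strategies

### 4.1 Convergence Theorems

**Assumption 1.** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2.** $F(0)-\inf F\le\Delta$.

Let $T_{\rm fix}$ and $T_{\rm re}$ be the smallest numbers of rounds in which some algorithm succeeds on all such instances, in all dimensions, with fixed groups and with regrouping respectively. Define

$$\Phi(M,N,r)=M+\sqrt MN+\min\Big\{MN,\ \frac{N^2}{r}\Big(\frac MN\Big)^{2^{-r}}\Big\},\qquad \gamma_r=\frac{2^r}{2^{r+1}-1}.$$

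**Theorem 1.** *Let $M,N\ge C$, $1\le b\le\sqrt M$ and $r\ge1$. Then*

$$\frac{c}{\log M}\,\Phi(M,N,r)\ \le\ b\,T_{\rm fix}\ \le\ C\min\{r,\log\log M\}\,\Phi(M,N,r).$$

*If $N\le M/\log^2M$, then also $b\,T_{\rm fix}\ge c\,r^{-12}\,\Phi(M,N,r)$.*

**Theorem 2.** *Under the same conditions,*

$$\frac cr\,(M+M^{\gamma_r}N)\ \le\ b\,T_{\rm re}\ \le\ C\,(M+M^{\gamma_r}N).$$

*The lower bounds in both theorems remain true if the cap $r$ applies only to a prescribed set $\mathcal C$ of $\lceil M/2\rceil$ clients.*

We first state four lemmas, whose proofs are in the appendices. They assume $M,N\ge C$ and $b\le\sqrt M$.

**Lemma 1.** *If $h=1$ or $h\rho^{2^\ell-1}\le1$, Algorithm 1 succeeds within $C(M+MN/h)/b$ rounds.*

**Lemma 2.** *Every successful $T$-round algorithm has $bT\ge M/2$.*

For the other lower bounds, write the activated clients, group after group, as a word $\omega_1\omega_2\cdots$. We call positions in this word *times*. Letting clients act in this order and share every answer immediately only strengthens the algorithm. A word is *admissible* if it comes from a schedule of the kind considered, with the cap imposed on $\mathcal C$.

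A **request tree** of depth $J$ is a rooted tree with all leaves at depth $J$ and the following structure.

- Each internal node $v$ has $a_v\ge1$ disjoint *cells* $A_{v,i}\subseteq[M]$, all of size $s_v\ge1$.
- It has a child $vQ$ for every set $Q$ obtained by choosing one client from each of at least $a_v/4$ cells.

The tree has *width* $h$ if $M/(s_v\sqrt{a_v})\le h$ at every internal node. Since $a_vs_v\le M$, this implies $\sqrt{a_v}\le h$.

The root is *reached* at time $1$. If $v$ is reached at time $t(v)$, then $vQ$ is reached at the first $t\ge t(v)$ with $Q\subseteq\{\omega_{t(v)},\dots,\omega_t\}$. The tree *survives until* $\tau$ if no admissible word reaches a leaf by time $\tau$.

**Lemma 3.** *Suppose a request tree of depth $J$ and width $h$ survives until $\tau$. If $N\ge C_1J(h+\log M)$, every successful $T$-round algorithm has $bT>\tau$.*

**Lemma 4.** *For every integer $I\ge1$, there are request trees that survive until $IM$ with the following parameters.*

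*(a) For arbitrary words: width $\sqrt M$ and depth $5I$.*

*(b) For fixed groups and $8\le h\le\sqrt M$: width $h$ and depth at most $C(I+rM/h^2)$.*

*(c) For fixed groups, put $\kappa=1/(12(r+1))$. Let $0<\rho\le\kappa/3$, $\mu=\rho^{1-2^r}$ and $J_0=\lceil\rho M/(2\mu^2)\rceil$. If $J_0\ge C_2r^9I$: width $14\mu/\kappa$ and depth $(r+1)J_0$.*

*(d) For regrouping, if $M^{1/(2^{r+1}-1)}\ge8$: width $8M^{1-\gamma_r}$ and depth $2(r+1)I$.*

**Proof of Theorem 1.** *Upper bound.* The inequality in Lemma 1 is equivalent to $h\le(M/4n)^{1-2^{-\ell}}$. First take $u=1$, $\ell=r$ and

$$h=\max\Big\{1,\ \Big\lfloor\min\big\{N,\ \sqrt M,\ (M/4008N)^{1-2^{-r}}\big\}\Big\rfloor\Big\}.$$

Then $n\le1002N$, so Lemma 1 applies and gives $bT_{\rm fix}\le Cr\Phi$.

If $r\ge\ell_0:=\lceil\log_2\log_2M\rceil$, we may instead take

$$\ell=\ell_0,\qquad u=\lfloor r/\ell_0\rfloor,\qquad h=\max\{1,\lfloor c\min\{\sqrt M,uM/N\}\rfloor\}.$$

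Here $n\le3h+1000N/u$. For small $c$, either $h=1$ or $\rho\le1/2$, and in the second case $h\rho^{2^\ell-1}\le2/\sqrt M\le1$. Hence

$$bT_{\rm fix}\le C\big(M+\sqrt MN+\min\{MN,N^2/u\}\big).\tag{4.1}$$

Since $r^{2^{-r}}\le2$, the third term of $\Phi$ is at least $\frac12\min\{MN,N^2/r\}$. To see this, consider $N\le rM$ and $N>rM$ separately. Thus (4.1) is at most $C\ell_0\Phi$.

*Lower bound.* We combine Lemmas 3 and 4. Whenever our choice of $I$ rounds down to zero, the claimed bound is $O(M)$ and follows from Lemma 2.

Part (a), with $I=\lfloor cN/\sqrt M\rfloor$, and Lemma 2 give

$$bT\ge c(M+\sqrt MN)\quad\text{for every kind of schedule}.\tag{4.2}$$

Next put $h=\max\{\log M,\,CrM/N\}$ with $C$ large. If $h\le\sqrt M$, part (b) with $I=\lfloor cN/h\rfloor$ gives $bT_{\rm fix}\ge cMN/h$. Otherwise (4.2) gives the same bound. Therefore

$$bT_{\rm fix}\ge c\min\{MN/\log M,\ N^2/r\}.\tag{4.3}$$

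Now suppose $N\le M/\log^2M$. Put $N'=N/(C_3r^2)$, with $C_3$ large, and $\rho=(N'/M)^{2^{-r}}$. We claim that

$$bT_{\rm fix}\ge c\,r^{-13}N^2(M/N)^{2^{-r}}.\tag{4.4}$$

If $\rho>\kappa/3$, then $(M/N)^{2^{-r}}\le Cr$, and (4.3) suffices. Otherwise use part (c), where

$$\mu=\rho M/N'\ge\sqrt{M/N}\ge\log M,\qquad J_0=\lceil N'/(2\mu)\rceil.$$

Take $I=\lfloor N'/(2C_2r^9\mu)\rfloor$. If $I\ge1$, the depth times the sum of the width and $\log M$ is at most $Cr^2N'\le N/C_1$. Lemma 3 gives $bT_{\rm fix}\ge cN'^2/(r^9\rho)$, which proves (4.4). Together with (4.2), this proves the last assertion of the theorem.

If $N>M/\log^2M$ or $r\ge\log_2\log_2M$, then $(M/N)^{2^{-r}}\le\log M$. In that case (4.2) and (4.3) give $c\Phi/\log M$. In the remaining case $r^{12}\le C\log M$, and we use (4.2) and (4.4). ∎

**Proof of Theorem 2.** With $n=h$ and $\ell=r$, Lemma 1 allows $h=\max\{1,\lfloor(M/4)^{1-\gamma_r}\rfloor\}$. This gives the upper bound.

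If $M^{1/(2^{r+1}-1)}<8$, then $M^{\gamma_r}\le\sqrt{8M}$, and (4.2) gives the lower bound. Otherwise use Lemma 2 together with part (d), taking $I=\lfloor cN/(rM^{1-\gamma_r})\rfloor$. The term $\log M$ in Lemma 3 is absorbed because $1-\gamma_r\ge1/3$. ∎

### 4.2 Impact of Partial Participation Strategies

We compare four ways of using fixed groups. The notation $\tilde\Theta$ hides logarithms of $M$.

**Scenario 1: disjoint groups.** Here $bT_{\rm fix}=\tilde\Theta(M+\min\{MN,\sqrt MN^{3/2}\})$.

**Scenario 2: common clients.** A prescribed set of at most half the clients may join any number of groups, while the others join one. The complexity is that of Scenario 1, up to a logarithm. This covers Scenarios 2 and 4 of [1].

**Scenario 3: every client may join $r$ groups.** For constant $r$ and $\sqrt M\le N\le M/\log^2M$,

$$bT_{\rm fix}=\Theta\big(N^2(M/N)^{2^{-r}}\big).$$

**Scenario 4: data splitting.** Every client divides its data into $r$ equal shards, with $L$-smooth shard objectives, and uses each shard in one group only. The shards act as $rM$ clients with cap one. Theorem 1 therefore gives

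$$bT\ge\frac{c\,\Phi(rM,N,1)}{\log(rM)}\ge\frac{c\sqrt r}{\log(rM)}\,\Phi(M,N,1).$$

This counts rounds. It does not credit splitting for its cheaper local computation.

| Cap $r$ | Fixed groups, $bT$ at $N=\sqrt M$ | Regrouping, $bT$ |
|---|---|---|
| 1 | $M^{5/4}$ | $M+M^{2/3}N$ |
| 2 | $M^{9/8}$ | $M+M^{4/7}N$ |
| 3 | $M^{17/16}$ | $M+M^{8/15}N$ |
| none | $M$ | $M+M^{1/2}N$ |

*Table 4.1: Optimal orders, up to constants.*

Three observations follow.

(i) **Fixed groups wear out.** If $N\ge rM$, no grouping and algorithm beat the $O(MN/b)$ rounds of gradient descent by more than $O(\log M)$.

(ii) **With fixed groups, the required overlap grows with the accuracy.** By (4.1), $r\ge C(1+N/\sqrt M)\log\log M$ attains the unrestricted rate $O((M+\sqrt MN)/b)$. By (4.3), attaining it requires $r\ge cN/\sqrt M$.

(iii) **With regrouping, very little overlap suffices.** For $N\ge\sqrt M$, Theorem 2 shows that the threshold for the unrestricted rate is $r=(1+o(1))\log_2\log_2M$.

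## Chapter 5: Conclusion

For smooth nonconvex objectives, we determined the worst-case value of overlapping groups up to logarithmic factors with fixed groups, and up to $O(r)$ with regrouping. The gain comes from being able to return to randomly chosen clients and their full data.

These conclusions do not contradict the experiments in [1], which concern FedAvg on particular datasets. Our hard instances have very high dimension and impose no similarity between clients.

## Chapter 6: Future Scope

1. **Logarithms.** The exact order for fixed groups remains open when $r$ grows or $N>M/\log^2M$.
2. **More structure.** Convexity, the PL condition, client similarity or low dimension may change the answer.
3. **Noise.** With stochastic gradients, data splitting may offer a different trade-off.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** For $h=1$ there are no samples and every $\mathbf g_t$ is exact. Otherwise $\rho\le1$, so each $q_p$ is a probability.

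Let $\alpha_p$ be the probability that a given client's counter reaches $p$ in a given section. A section has at most $n$ samples, so

$$\alpha_{p+1}\le nq_p\alpha_p=\tfrac12\rho^{2^p}\alpha_p,\qquad\text{and hence}\qquad \alpha_p\le2^{-p}\rho^{2^p-1}.$$

The iterate $\mathbf w_t$ depends only on previously used samples. Given these, the next sample consists of independent Bernoulli choices with the stated probabilities. Thus the increment of $\mathbf g_t-\nabla F(\mathbf w_t)$ is a martingale difference plus a term due to retired clients.

Each gradient difference has norm at most $L\eta$. The martingale difference therefore has second moment at most

$$\frac{L^2\eta^2}{M}\sum_{p<\ell}\frac{\alpha_p}{q_p}\le\frac{L^2\eta^2}{h}.$$

The other term has expected norm at most $L\eta\alpha_\ell\le L\eta/h$. Summing within an epoch gives $\mathbb E\|\mathbf g_t-\nabla F(\mathbf w_t)\|\le2L\eta$.

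Smoothness gives

$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\eta\|\nabla F(\mathbf w_t)\|+2\eta\|\mathbf g_t-\nabla F(\mathbf w_t)\|+L\eta^2/2.$$

So the output has expected gradient norm at most $\Delta/(\eta Eh)+4.5L\eta\le0.19\epsilon$.

The expected total size of a section's samples is at most $M\sum_{p\ge1}\alpha_p\le M$. A section therefore takes at most $h+2M/b\le3M/b$ rounds in expectation. Stop the algorithm after $60EM/b$ rounds. Two applications of Markov's inequality bound the failure probability by $0.19+0.1<1/3$. ∎

**Lemma 2.** On $\mathbb R^M$, take $F_m(\mathbf w)=\frac L2\|\mathbf w\|^2-4\epsilon\sqrt M\zeta_mw_m$, with independent uniform signs $\zeta_m$. The initial gap is $8\epsilon^2/L\le\Delta$.

After at most $M/2$ activations, at least $M/2$ signs are unseen. Conditionally on the run, each unseen sign independently gives $|\partial_mF|\ge4\epsilon/\sqrt M$ at the output with probability at least $1/2$. For large $M$, at least $M/8$ of them do so with probability above $1/2$. In that event $\|\nabla F\|>\epsilon$. ∎

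## Appendix B: Proof of Lemma 4

Along a path, write $Q_1,Q_2,\dots$ for the chosen sets and $t_0\le t_1\le\cdots$ for the times at which its nodes are reached. We call its edges *links*.

### B.1 Parts (a) and (d)

For (a), use all $M$ singletons as cells. Each link takes time at least $M/4-1\ge M/5$.

For (d), put $\rho=M^{-1/(2^{r+1}-1)}\le1/8$, $\nu_p=\rho^{2^p-1}M$ and $n_p=\lceil\nu_p/2\rceil$, for $0\le p\le r+1$. Then

$$\nu_p/2\le n_p\le\nu_p,\qquad \nu_{p+1}=\rho\nu_p^2/M,\qquad n_{r+1}=1.$$

Start with $X_0=\mathcal C$. For $p=0,\dots,r$, use two links.

1. Form $a=4n_{p+1}\le n_p$ cells of size $\lfloor n_p/a\rfloor$ inside $X_p$. Let $X_{p+1}$ consist of the first $n_{p+1}$ members of the chosen set. The width is at most $2M\sqrt a/n_p\le8\sqrt{\rho M}=8M^{1-\gamma_r}$.
2. Use the single cell $[M]\setminus X_{p+1}$. The width is at most $2$.

The client in $X_{r+1}$ answers all $r+1$ links of the first type. The links of the second type force these answers to occur at distinct times. Hence this block of links cannot be traversed within one cycle. Repeat the block $I$ times, and note that every cycle has at least $M$ letters.

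### B.2 A rule for choosing cells

We use the following fact [15, Theorem 2.2]. For a finite set $\mathcal E$ of experts and a horizon $J_0$, exponential weights produces distributions $\pi_j$, each depending only on earlier gains, such that for all gains $g_j(e)\in[0,1]$,

$$\max_e\sum_{j\le J_0}g_j(e)\le\sum_{j\le J_0}\mathbb E_{\pi_j}g_j+\sqrt{\tfrac12J_0\log|\mathcal E|}.$$

Fix a pool $X$ of clients. Before link $j$, every expert *marks* a set $Y_j(e)\subseteq X$, determined by the earlier links. If this set has more than $\beta|X|$ members, replace it by the empty set. The *score* of a client is the $\pi_j$-probability that it is marked.

Some clients may be excluded. Fill the cells with the remaining clients of lowest score. Suppose the excluded clients and the cells together contain at most $\kappa'|X|$ clients. Since the scores sum to at most $\beta|X|$, every client in a cell has score at most $\beta/(1-\kappa')$.

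After $Q_j$ is chosen, *keep* a nonempty subset $Q'_j$ by a fixed rule, and set $g_j(e)=|Q'_j\cap Y_j(e)|/|Q'_j|$. On every path, every expert then satisfies

$$\sum_{j\le J_0}g_j(e)\le\frac{\beta J_0}{1-\kappa'}+\sqrt{\tfrac12J_0\log|\mathcal E|}.\tag{B.1}$$

The experts will guess the timing of the path. Cut the period of a word into $Z$ consecutive *windows*, and number the windows along the word from zero. Window $k$ has *colour* $k\bmod Z$. Windows of one colour contain the same clients, so a client of $\mathcal C$ occurs in at most $r$ colours.

Let $k_j$ be the window containing $t_j$, and give link $j$ the colour of $k_j$. Call the link *quick* if $k_{j-1}=k_j$. In that case every member of $Q_j$ occurs in this colour.

The number of nondecreasing sequences $k_1,\dots,k_J$ in $\{0,\dots,B-1\}$ is at most

$$\binom{J+B}{J}=\sum_i\binom Ji\binom Bi\le e^{2\sqrt{JB}}.\tag{B.2}$$

### B.3 Part (b)

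Take

$$X=\mathcal C,\qquad a=\lfloor h^2/64\rfloor,\qquad s=\lfloor M/(4a)\rfloor,\qquad J=\lceil C(I+rM/h^2)\rceil.$$

The width is at most $8\sqrt a\le h$. Keep all of $Q_j$ and exclude nobody. Use $\beta=1/16$ and $\kappa'=1/2$.

An expert consists of a number $Z\le64I$ and a nondecreasing sequence of window numbers below $64I$. At link $j$, it marks the clients chosen at earlier quick links of the same colour, according to its own guess. By (B.2), for large $C$ the right side of (B.1), with horizon $J$, is at most $J/4$.

Suppose a word reaches a leaf by time $IM$. Its period has at least $M$ letters, so it can be cut into windows with lengths between $M/64$ and $M/32$. Then $k_J<64I$. Replacing $Z$ by $\min\{Z,64I\}$ does not change the colours of the links, so some expert guesses correctly. Its marked set always lies in one window and is never replaced by the empty set.

At most $64I\le J/4$ links are not quick. For the correct expert, therefore, $\sum_{j\text{ quick}}(1-g_j)\ge J/2$. A quick link exhibits at least $(a/4)(1-g_j)$ new pairs of a client and a colour in which it occurs. The path thus exhibits at least $aJ/8>rM$ such pairs, whereas at most $rM$ exist. This is a contradiction.

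### B.4 Part (c)

**The tree.** Put $\nu_p=\rho^{2^p-1}M/2$. Then $\nu_{p+1}=2\rho\nu_p^2/M\le\rho\nu_p$ and $J_0=\lceil\nu_{r+1}\rceil$. For large $C_2$ we have $4\le J_0\le2\nu_{r+1}$.

There are phases $p=0,\dots,r$, each with $J_0$ links. Phase $p$ uses a pool $X_p$, starting from $X_0=\mathcal C$. Set

$$n_p=\lceil\nu_{p+1}/J_0\rceil,\qquad a_p=4n_p,\qquad s_p=\lfloor\kappa|X_p|/a_p\rfloor.$$

At each link, keep the first $n_p$ members of $Q_j$ and exclude them for the rest of the phase. The kept clients form $X_{p+1}$. Inductively,

$$\nu_{p+1}\le|X_{p+1}|=J_0n_p\le3\nu_{p+1}\le\kappa|X_p|.$$

In particular $a_p\le\kappa|X_p|$, so $s_p\ge\kappa\nu_p/(2a_p)$, and we may take $\kappa'=2\kappa$. Moreover,

$$a_p\le12\nu_{p+1}/\nu_{r+1}=48\mu^2\nu_p^2/M^2.$$

The width is therefore at most $2M\sqrt{a_p}/(\kappa\nu_p)\le14\mu/\kappa$.

Put $\varepsilon=\kappa^2/r$ and $Z=\lceil2(r+1)/\varepsilon\rceil+1=O(r^4)$. The experts are the nondecreasing sequences of $(r+1)J_0$ window numbers below $ZI$. By (B.2) and $J_0\ge C_2r^9I$,

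$$\sqrt{\tfrac12J_0\log|\mathcal E|}\le\kappa J_0,\qquad ZI\le\kappa J_0,\qquad 2(r+1)I\le\varepsilon J_0/2.\tag{B.3}$$

Each member of $X_p$ was kept once in each earlier phase. An expert calls it *good* if those $p$ links were quick and had distinct colours. At link $j$ of phase $p$, the expert marks

- the members of $X_p$ that are not good, and
- those kept in an earlier phase at a link of the same colour as link $j$.

Apply the rule of Section B.2 afresh in each phase, with $\beta=(6p+1)\kappa\le1/2$.

**Survival.** Suppose a word reaches a leaf by time $IM$, and hence within $I$ periods.

At most two links of a phase end at the same time $t$. Otherwise two links would both start and end at $t$, and both would have chosen set $\{\omega_t\}$. The exclusion rule forbids this.

So each position of the period receives at most $2(r+1)I\le\varepsilon J_0/2$ link ends. Scan the period and close a window whenever it has received at least $\varepsilon J_0/2$ ends. After adding empty windows at the end, we obtain exactly $Z$ windows, and each colour has at most $\varepsilon J_0$ links. Consider the expert that guesses the resulting window numbers.

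We claim that the fraction of $X_p$ that is not good is at most $6p\kappa$. This is clear for $p=0$. Assume it for $p$.

Call a colour *heavy* if more than $\kappa|X_p|$ members of $X_p$ were kept at a link of that colour in an earlier phase. There are at most $r/\kappa$ heavy colours, so at most $\kappa J_0$ links have a heavy colour. At any other link, the expert's marked set has size at most $\beta|X_p|$ and is not emptied. If that link is quick, every unmarked client kept there is good in $X_{p+1}$.

All links of the phase keep equally many clients. By (B.1) and (B.3), the fraction of $X_{p+1}$ that is not good is at most

$$\frac{\beta}{1-2\kappa}+\kappa+\kappa+\kappa\le\beta+5\kappa=6(p+1)\kappa.$$

The three added terms account for regret, heavy colours and links that are not quick. This proves the claim.

Thus at least half of $X_{r+1}$ is good. A good member occurs in $r+1$ colours, contradicting its cap. ∎

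## Appendix C: Proof of Lemma 3

We construct objectives whose gradient is large until a leaf is reached. Two features make this possible. Nonorthogonal coordinates give each client a noisy version of a direction shared by its cell. A tensor product then records which clients supplied those directions.

### C.1 The domain

Let $D=\lceil\log_2M\rceil+1$, $\theta_k=2^{-k}$ for $0\le k<D$, and $\theta_D=0$. On vectors indexed by a cell, put

$$G_k=\mathrm{Id}+\theta_k\mathbf1\mathbf1^\top,\qquad \langle y,y'\rangle_k=y^\top G_ky'.$$

Cells have at most $M$ members, so

$$\|y\|_{k+1}\le\|y\|_k\le\sqrt2\,\|y\|_{k+1}.\tag{C.1}$$

Let $\mathcal H$ be the orthogonal sum of the following blocks:

- a scalar $x_v$ for each node;
- a vector $y_{v,i,k}\in\mathbb R^{A_{v,i}}$, with inner product $\langle\cdot,\cdot\rangle_k$, for each cell and each $0\le k\le D$;
- a Euclidean vector $z_v$, indexed by the children, for each internal node.

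Let $\mathcal K\subset\mathcal H$ consist of the points $\mathbf p=(x,y,z)$ with nonnegative coordinates such that $\sum_{\operatorname{depth}(v)=j}x_v^2\le1$ for every $j$, and

$$\|y_{v,i,k}\|_k\le\frac{x_v}{h\sqrt{a_v}}\quad(k<D),\qquad \|y_{v,i,D}\|_D\le\frac{x_v}{\sqrt{a_v}},\qquad \|z_v\|\le\frac{x_v}{24h}.\tag{C.2}$$

This set is compact and convex, and it contains $0$.

### C.2 The reward

Fix an internal node, and write $a=a_v$. For $\zeta=(\zeta_1,\dots,\zeta_a)$, with $\zeta_i$ indexed by cell $i$, define

$$\Gamma(\zeta)_Q=\frac{\prod_{m\in Q}\zeta_{(m)}}{\prod_i\sqrt{1+\|\zeta_i\|^2}},$$

where $\zeta_{(m)}$ is the entry of client $m$.

The vector $\Gamma$ is a coordinate projection of $\bigotimes_io_i$, where $o_i=(1,\zeta_i)/\sqrt{1+\|\zeta_i\|^2}$. Along a line with direction $\dot\zeta$, we have $o_i'\perp o_i$, $\|o_i'\|\le\|\dot\zeta_i\|$ and $\|o_i''\|\le2\|\dot\zeta_i\|^2$. Tensor products in which different sets of factors are differentiated once are orthogonal. Hence

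$$\|\Gamma\|\le1,\qquad \|\Gamma'\|\le\|\dot\zeta\|,\qquad \|\Gamma''\|\le4\|\dot\zeta\|^2.\tag{C.3}$$

Also, $\|\Gamma\|^2$ is the probability of at least $a/4$ successes among independent trials with success probabilities $\|\zeta_i\|^2/(1+\|\zeta_i\|^2)$. Therefore

$$\|\Gamma\|^2\ge\tfrac12\quad\text{if at least half of the }\zeta_i\text{ have norm }1.\tag{C.4}$$

Put $\zeta_i=\sqrt a\,y_{v,i,D}/x_v$ and $V_v=x_v\langle\Gamma(\zeta),z_v\rangle$, with $V_v=0$ when $x_v=0$.

Consider a direction $(\dot x,\dot y,\dot z)$ at a point of $\mathcal K$ with $x_v>0$. Let $\varsigma=\sqrt a\,\dot y-\dot x\zeta$, so that $\|\varsigma\|\le h(|\dot x|+\|\dot y\|)$. Then

$$(x_v\Gamma)'=\dot x\,\Gamma+D\Gamma[\varsigma],\qquad (x_v\Gamma)''=D^2\Gamma[\varsigma,\varsigma]/x_v.$$

By (C.2) and (C.3), the Hessian of $V_v$ has norm at most $Ch$, and its gradient tends to zero as $x_v\to0$. Moreover,

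$$|\langle(x_v\Gamma)',z_v\rangle|\le\frac{x_v}{24}(2|\dot x|+\|\dot y\|).\tag{C.5}$$

Define, with the sum over internal nodes,

$$W=x_{\rm root}+\sum_v\Big[h\sum_i\sum_{k<D}\langle y_{v,i,k},y_{v,i,k+1}\rangle_{k+1}+V_v+24h\sum_Qz_{v,Q}\,x_{vQ}\Big].$$

Each block occurs in a bounded number of terms, so $\nabla W$ is $Ch$-Lipschitz on $\mathcal K$. Summing (C.2) over each depth gives

$$W(\mathbf p)+\|\mathbf p\|^2\le CJ(1+D/h)\qquad(\mathbf p\in\mathcal K).\tag{C.6}$$

### C.3 The client objectives

For $\delta>0$, put

$$\psi(\alpha,\alpha')=\tfrac14\big[(|\alpha+\alpha'|-\delta)_+^2-(|\alpha-\alpha'|-\delta)_+^2\big].$$

This function is $1$-smooth and vanishes when $|\alpha|+|\alpha'|\le\delta$. Each partial derivative is within $\delta$ of the corresponding derivative of $\alpha\alpha'$.

For $\xi=(x,y,z)\in\mathcal H$, and with $e_m$ the coordinate vector of client $m$, define

$$P_m(\xi)=\sum_{(v,i):\,m\in A_{v,i}}\frac{M}{s_v\sqrt{a_v}}\,\psi\big(x_v,\langle y_{v,i,0},e_m\rangle_0\big),$$

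$$B(\xi)=\sum_{v,i}\frac{x_v}{\sqrt{a_v}}\,\langle y_{v,i,0},\mathbf1/s_v\rangle_0.$$

The terms of $P_m$ involve different nodes, so $P_m$ is $2h$-smooth. Since $1\le\|\mathbf1/s_v\|_0\le\sqrt2$, the linear map $\nabla B$ has norm at most $\sqrt2$.

Write $\bar P=\frac1M\sum_mP_m$, and let $S(\mathbf p)$ be the sum of the coordinates of $\mathbf p$. Choose $\delta$ so small that, everywhere,

$$\|\nabla\bar P-\nabla B\|\le0.01,\qquad \delta|S(\mathbf p)|\le0.01\|\mathbf p\|.$$

Take $\lambda=Ch\ge100$ to be at least twice the Lipschitz constant of $\nabla W$. Define

$$H_m(\xi)=P_m(\xi)+\max_{\mathbf p\in\mathcal K}\Big[\lambda\langle\xi,\mathbf p\rangle-\frac\lambda2\|\mathbf p\|^2+W(\mathbf p)-\delta S(\mathbf p)\Big].\tag{C.7}$$

The maximand is $\lambda/2$-strongly concave. Its maximizer $\hat{\mathbf p}(\xi)$ is therefore $2$-Lipschitz, and $\nabla H_m=\nabla P_m+\lambda\hat{\mathbf p}$.

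Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For a linear isometry $U:\mathcal H\to\mathbb R^d$, set

$$F_m(\mathbf w)=\frac\lambda2\|\mathbf w\|^2-\chi(\|\mathbf w\|/R)\,H_m(U^*\mathbf w).$$

We choose $R\ge1$ large, depending only on the tree and on $h$.

*Smoothness.* On $\|\mathbf w\|\le2R$, we have $\|\nabla H_m\|\le C\lambda R$ and $|H_m|\le C\lambda R^2$. The product rule shows that $F_m$ is $Ch$-smooth.

*Distant points.* Let $\bar H$ be the average of the $H_m$. For $\|\mathbf w\|\ge R$, we have $\|\nabla\bar H\|\le2\|\mathbf w\|$ and $|\bar H|\le2\|\mathbf w\|^2$. Hence $F(\mathbf w)\ge0$ and $\|\nabla F(\mathbf w)\|\ge(\lambda-10)\|\mathbf w\|>1$.

*Initial gap.* For $\|\mathbf w\|\le R$, put $\xi=U^*\mathbf w$. Since $\bar P(\xi)\le\|\xi\|^2+1$,

$$F(\mathbf w)\ge\frac\lambda2\|\xi-\hat{\mathbf p}\|^2-W(\hat{\mathbf p})-\|\xi\|^2-1\ge-CJ(1+D/h),$$

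by (C.6). Also $F(0)\le0$. So the initial gap is at most $CJ(1+D/h)$.

### C.4 The gradient is large before a leaf is reached

**Claim 1.** *If every leaf coordinate of $\hat{\mathbf p}(U^*\mathbf w)$ is zero, then $\|\nabla F(\mathbf w)\|>1/10$.*

We may assume $\|\mathbf w\|\le R$. At $\hat{\mathbf p}$, let $j$ be the first depth with $\sum x_v^2<1$. We construct a feasible unit direction $\mathbf u$, with nonnegative coordinates and involving only depths $j-1$ and $j$, such that

$$\langle\nabla(W+B)(\hat{\mathbf p}),\mathbf u\rangle\ge1/4.\tag{C.8}$$

Along such a direction, every contribution is nonnegative except those in (C.5). By Cauchy–Schwarz, these total at most $\sqrt{10}/24<1/4$ in absolute value. So it suffices to exhibit other contributions totalling at least $1/2$.

If $j=0$, increase $x_{\rm root}$. Otherwise, for each node $v$ at depth $j-1$ with $x_v>0$, choose a unit direction $\mathbf u_v$ as follows.

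1. *More than half of the cells have a slack constraint in (C.2).* In each such cell, take the first slack block $k$. If $k=0$, move it along $\mathbf1$. If $k>0$, move it along $y_{v,i,k-1}$. The term $B$, or the coupling with the preceding block and (C.1), gives slope at least $x_v/\sqrt{2a_v}$. The normalized sum of these unit directions has slope at least $x_v/2$.
2. *Case 1 fails and the constraint on $z_v$ is slack.* Move $z_v$ along $\Gamma(\zeta)$. By (C.4), the slope is at least $x_v/\sqrt2$.
3. *Case 1 fails and the constraint on $z_v$ is tight.* Move $(x_{vQ})_Q$ along $z_v$. This is feasible because depth $j$ has slack, and the slope is $24h\|z_v\|=x_v$.

The directions $\mathbf u_v$ are orthogonal, and $\sum x_v^2=1$ at depth $j-1$. Hence $\mathbf u=\sum_vx_v\mathbf u_v$ satisfies (C.8).

Now suppose $\|\nabla F(\mathbf w)\|\le1/10$. Then

$$\lambda(\xi-\hat{\mathbf p})=\nabla B(\xi)+\mathbf e,\qquad \|\mathbf e\|\le0.11.$$

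Let $\Pi$ project onto the blocks of nodes at depths $j-1$ and $j$. It commutes with $\nabla B$, and (C.2) gives $\|\Pi\nabla B(\hat{\mathbf p})\|\le2\sqrt2$. Therefore $\|\Pi(\xi-\hat{\mathbf p})\|\le3/(\lambda-\sqrt2)$, and so $\|\Pi\nabla B(\xi-\hat{\mathbf p})\|\le0.05$.

Optimality in (C.7) gives $\langle\lambda(\xi-\hat{\mathbf p})+\nabla W(\hat{\mathbf p}),\mathbf u\rangle\le0.01$. The left side of (C.8) is thus at most $0.01+0.11+0.05<1/4$. This contradiction proves Claim 1.

### C.5 What an active client reveals

Fix a word and a time $t$. Call the following coordinates *open*:

- $x_v$, if $v$ has been reached;
- $z_{v,Q}$, if $vQ$ has been reached;
- the $m$-th entry of each $y_{v,i,k}$, if $m\in\{\omega_{t(v)},\dots,\omega_t\}$ and $v$ has been reached.

The other coordinates are *closed*. Let $\mathcal H_t$ be the span of the open coordinate vectors, and let $\Pi_t$ be the orthogonal projection onto it.

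**Claim 2.** *If $\operatorname{dist}(\xi,\mathcal H_t)<\delta':=\delta/(3\lambda M)$, then $\hat{\mathbf p}(\xi)\in\mathcal H_t$ and $H_{\omega_t}(\xi)=H_{\omega_t}(\Pi_t\xi)$.*

Since $G_k\succeq\mathrm{Id}$, every closed coordinate of $\xi$ has absolute value below $\delta'$. Let $\mathbf p^\circ$ maximize the bracket in (C.7) over $\mathcal K\cap\mathcal H_t$. Let $\pi$ be the vector of partial derivatives of that bracket at $\mathbf p^\circ$. We show that $\mathbf p^\circ$ is also optimal over $\mathcal K$.

First consider a closed coordinate in a Euclidean block, that is, in $x$, $z$ or $y_{\cdot,\cdot,D}$. The corresponding derivative of $W$ vanishes, for the following reasons.

- For $x_v$, the parent's $z$-coordinate is zero, and $\nabla V_v=0$ because $x_v=0$.
- For $z_{v,Q}$, we have $x_{vQ}=0$. Also, either $x_v=0$ or some factor of $\Gamma_Q$ is zero.
- For the $m$-th entry of $y_{v,i,D}$, the same entry of $y_{v,i,D-1}$ is zero. All $z_{v,Q}$ with $m\in Q$ are zero. The other $\Gamma_Q$ depend on this entry only through its square.

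So the corresponding entry of $\pi$ is at most $\lambda\delta'-\delta<0$.

Next consider a block $y_k=y_{v,i,k}$ with $k<D$, and put $y^\circ_{-1}=0$. The restriction of $\pi$ to this block is $G_kf-\delta''\mathbf1$, where

$$f=\lambda(\xi_k-y_k^\circ)+hy^\circ_{k-1}+hy^\circ_{k+1},\qquad \delta''=\delta+h(\theta_k-\theta_{k+1})\mathbf1^\top y^\circ_{k+1}\ge\delta.$$

Let $y^*$ maximize $\pi^\top y-\frac12\|y\|_k^2$ over $y\ge0$ in this block. The optimality conditions read

$$y^*_m=(f_m+\vartheta)_+,\qquad \vartheta=\theta_k\mathbf1^\top(f-y^*)-\delta''.$$

Since $\mathbf1^\top y^*\ge\mathbf1^\top f+s_v\vartheta$, we get $\vartheta\le-\delta/(M+1)$. At a closed entry, $f_m\le\lambda\delta'\le\delta/(M+1)$. Thus $y^*$ vanishes at all closed entries.

The same optimality conditions give $\pi^\top y\le\langle y^*,y\rangle_k$ for all $y\ge0$, with equality at $y^*$. Hence a nonnegative multiple of $y^*$ maximizes $\pi^\top y$ over the nonnegative vectors in any ball centred at zero.

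Now take any $\mathbf p\in\mathcal K$. Replace each block $y_k$, $k<D$, by such a maximizer with no larger norm, and set all other closed coordinates to zero. Every block of an unreached node becomes zero, so the resulting point $\mathbf p'$ lies in $\mathcal K\cap\mathcal H_t$. Moreover,

$$\pi^\top\mathbf p\le\pi^\top\mathbf p'\le\pi^\top\mathbf p^\circ.$$

By concavity, $\hat{\mathbf p}(\xi)=\mathbf p^\circ$. The maximum in (C.7) therefore depends only on $\Pi_t\xi$.

Finally, the terms of $P_{\omega_t}$ at unreached nodes vanish, because both arguments of $\psi$ are at most $\sqrt2\delta'$ in absolute value. At reached nodes, both arguments are inner products of $\xi$ with open coordinate vectors. This proves Claim 2.

### C.6 Arbitrary randomized algorithms

Fix an algorithm with $bT\le\tau$. Choose $U$ uniformly at random, and let $d_0=\dim\mathcal H$.

Consider a modified run in which queries at time $t$ are answered using $H_{\omega_t}(\Pi_tU^*\mathbf w)$ in place of $H_{\omega_t}(U^*\mathbf w)$. These answers depend on $U$ only through its restriction to $\mathcal H_t$. The next active client is determined by the algorithm's random bits and earlier answers.

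By induction on $t$, conditionally on the random bits, the word so far and this restriction, $U$ is a uniform isometry from $\mathcal H_t^\perp$ into $(U\mathcal H_t)^\perp$. So every query or output with $\|\mathbf w\|\le2R$ satisfies

$$\mathbb E\operatorname{dist}(U^*\mathbf w,\mathcal H_t)^2\le\frac{4R^2d_0}{d-d_0}.$$

Queries with larger norm do not depend on $U$ for their answers.

The number of queries is bounded independently of $d$. For large $d$, Markov's inequality and a union bound make all these distances smaller than $\delta'$ with probability at least $0.9$. Claim 2 holds on an open set, so on this event the modified and real runs receive the same values and gradients.

No leaf is reached by time $\tau$. Claims 1 and 2, and the bound for distant points, show that the output has gradient norm above $1/10$. By averaging, some fixed $U$ gives this outcome with probability at least $0.9$.

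It remains to rescale. Let $L_0=Ch$ and $\Delta_0=CJ(1+D/h)$ be the smoothness and gap bounds from Section C.3. Put $\varrho=10\epsilon L_0/L$, and use the objectives $10\epsilon\varrho\,F_m(\mathbf w/\varrho)$. They are $L$-smooth, and the gradient threshold becomes $\epsilon$. Their initial gap is at most $100\epsilon^2L_0\Delta_0/L$, which is at most $\Delta$ when $N\ge C_1J(h+\log M)$. ∎
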